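# Design-Based Regression Estimators for Spillover Effects: Sharp Cluster-Size Conditions and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units interact within clusters, the effect of one unit's treatment on the others can be estimated by weighted least squares (WLS). Fang and Forastiere (2025) prove central limit theorems for such estimators. With $K$ clusters of size $n$, their conditions require $n^4=o(K)$ and exclude Bernoulli designs when $n$ grows. Their conditional spillover effect must also be asymptotically linear in the sender's covariate. We prove a central limit theorem without these three restrictions. Consider a Bernoulli experiment, evaluated at the realized design, in which each sender has about $d$ receivers. Under the usual variance nondegeneracy condition, asymptotic normality for the average effect holds for all bounded potential outcomes if and only if $n=o(Kd)$. We find the corresponding threshold for conditional effects. If the conditional effect has Hölder smoothness $s$, its pointwise minimax risk over all designs and estimators is of order
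$$(Kn)^{-\frac{2s}{2s+1}}+\min\{K^{-1},(Kd)^{-\frac{2s}{2s+1}}\},$$
and a partitioned WLS estimator attains it. We also obtain minimax rates under uniform and average loss.

**Keywords:** Partial interference; Conditional spillover effects; Growing clusters; Minimax rates.

## 1 Introduction

In experiments run in villages, schools or firms, treating one person often changes the outcomes of others. A common way to allow for this is *partial interference*, which permits arbitrary interaction inside a cluster and none between clusters (Hudgens and Halloran, 2008). One can then ask how the treatment of a *sender* affects the outcomes of its *receivers* (Hu et al., 2022; Fang et al., 2025). Averaging over all senders gives an average spillover effect (ASE). Averaging over senders with a given covariate value gives a conditional spillover effect (CSE), which indicates whom a policy should target.

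Fang and Forastiere (2025), henceforth FF, develop WLS estimators for both quantities, building on Abadie et al. (2020). Their main inferential results are central limit theorems (CLTs) for growing clusters, stated as their Theorems 2 and 4. These have three limitations. The rate condition forces the largest cluster size $\bar n$ to satisfy $\bar n^4=o(K)$. The positivity assumption allows only boundedly many treatment vectors per cluster. Finally, the assumptions for the CSE make it asymptotically linear in the covariate. FF ask whether the last restriction can be relaxed within a regression formulation.

Three lines of work are close to ours. The first concerns clustered data. For $N$ units, Hansen and Lee (2019) prove a CLT under $\bar n^2=o(N)$. Shimizu (2024) treats kernel regression with bandwidth $h$ under $\bar n^4=o(N)$ and $\bar nh=O(1)$. For mean functions of discretely observed curves, Cai and Yuan (2011) and Berger et al. (2023) find a transition from a nonparametric risk to a risk of order one over the number of curves.

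The second concerns inference under interference. He and Tchetgen Tchetgen (2026) prove CLTs for policy effects without exposure mappings, given known interference neighborhoods. Bong et al. (2024) estimate heterogeneous effects by kernel smoothing under local interference. Sasaki and Zheng (2026) construct confidence bands for conditional effects when dependence decays with graph distance.

The third is the design-based minimax theory of Kandiros et al. (2026) and Karwa and Airoldi (2026) for scalar effects under neighborhood interference. Like them, we optimize over both designs and estimators. Our target is a function, and interference within a cluster is unrestricted.

We make three contributions. First, Theorem 1 gives a CLT and conservative variance estimation for general weights and designs. It covers FF's ASE estimators, their dyadic and sender CSE estimators, and a nonparametric extension. Second, Theorem 2 identifies the exact cluster-size condition for this CLT in Bernoulli experiments. Third, Theorem 3 determines minimax rates for a smooth CSE. The pointwise rate has three regimes, and the rate under average loss can be faster by a power of $K$. To our knowledge, the threshold and the rates are new.

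Sections 2 and 3 give the setup and the estimands. Section 4 treats inference, Section 5 treats optimal estimation of the CSE, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup

There are $N$ units in $K$ clusters of sizes $n_1,\dots,n_K$. We write $i\in k$ if unit $i$ belongs to cluster $k$. Unit $j$ has a fixed covariate $X_j\in[0,1]$ and a treatment $Z_j\in\{0,1\}$. Potential outcomes are fixed, and $Y_i$ denotes the observed outcome. The cluster treatment vectors $\mathbf Z_k$ are independent under the known realized design $\beta$. Effects are defined under a known hypothetical design $\alpha$. For $j\in k$, the vector $\mathbf Z_{-j}$ collects the other treatments in cluster $k$. Limits are taken along a sequence of populations.

**Assumption 1 (Partial interference and bounded outcomes).** For $i\in k$, the potential outcome is a function $Y_i(\mathbf z_k)$ with values in $[-1,1]$.

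**Assumption 2 (Overlap).** There is a finite $\Lambda$, possibly growing with $N$, such that $\mathbb P_\alpha(\mathbf z_{-j})\le\Lambda\,\mathbb P_\beta(\mathbf z_k)$ for all $k$, $j\in k$ and $\mathbf z_k\in\{0,1\}^{n_k}$.

Put $W_j=\mathbb P_\alpha(\mathbf Z_{-j})/\mathbb P_\beta(\mathbf Z_k)$ and $W_j^z=W_j\mathbf 1\{Z_j=z\}$. Assumption 2 is equivalent to $W_j\le\Lambda$ and $\mathbb EW_j^z=1$ for $z=0,1$. FF's proofs use these two properties with $\Lambda$ constant. Our sharpest results concern the following case, which includes the designs in FF's simulations and application.

**Assumption 3 (Bernoulli design).** We have $\alpha=\beta$, and treatments are independent with $\mathbb P(Z_j=1)=p_j\in[p_*,1-p_*]$ for a constant $p_*>0$.

Assumption 3 implies Assumption 2 with $\Lambda=1/p_*$, whatever the cluster sizes.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters $p_*,q,\lambda_0,A,s,L$.

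## 3 Estimands

**Definition 1 (Pairwise spillover effect).** For distinct units $i,j$ in one cluster, let $\bar Y_{ij}(z)=\mathbb E_\alpha Y_i(z_j=z,\mathbf Z_{-j})$. The effect of sender $j$ on receiver $i$ is $\tau_{ij}=\bar Y_{ij}(1)-\bar Y_{ij}(0)$.

**Definition 2 (ASE and CSE).** Let $S_{ij}\ge0$ be known weights on such pairs, summing to one. Put $S_j=\sum_iS_{ij}$ and $\mathcal X=\{X_j:S_j>0\}$. Then
$$\tau=\sum_{i,j}S_{ij}\tau_{ij},\qquad \tau(x)=\frac{\sum_{i,j}S_{ij}\tau_{ij}\mathbf 1\{X_j=x\}}{\sum_jS_j\mathbf 1\{X_j=x\}},\quad x\in\mathcal X.$$

These are FF's Definitions 3 and 9, with the total weight normalized to one. The normalization does not affect standardized statistics.

**Example 1.** Suppose each cluster has $n$ units and carries a directed graph with all in-degrees and out-degrees equal to $d$. Setting $S_{ij}=1/(Nd)$ on edges $j\to i$ gives the outward and inward effects of Fang et al. (2025). Taking $d=n-1$ gives the effect of Hu et al. (2022), divided by $n-1$. The graph defines the estimand and does not restrict interference.

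## 4 Estimators for average and conditional spillover effects

### 4.1 Partitioned WLS estimators

We combine FF's dyadic regression with piecewise polynomial fitting, as in the partitioning estimators studied by Cattaneo and Farrell (2013). Fix a degree $q\ge0$ and split $[0,1]$ into $J$ bins of length $h=1/J$. For $x$ in a bin with left endpoint $x_0$, let $\phi(x)=(1,u,\dots,u^q)^\top$ with $u=(x-x_0)/h$. Write $\phi_j=\phi(X_j)$.

**Definition 3 (Partitioned WLS estimator).** Let $I$ be the bin containing $x\in\mathcal X$. Put
$$a_{ij}=\frac{S_{ij}\mathbf 1\{X_j\in I\}}{\sum_{l}S_l\mathbf 1\{X_l\in I\}},\qquad a_j=\sum_ia_{ij},$$
$$\hat Q_z=\sum_ja_jW_j^z\phi_j\phi_j^\top,\qquad T_z=\sum_{i,j}a_{ij}W_j^z\phi_jY_i,\qquad \hat\theta_z=\hat Q_z^{-1}T_z.$$
The estimator is $\hat\tau(x)=\phi(x)^\top(\hat\theta_1-\hat\theta_0)$. It is set to zero if either matrix is singular.

This is the regression of $Y_i$ on $(\phi_j,Z_j\phi_j)$, with weights $S_{ij}W_j$, over the dyads whose sender lies in $I$. For $(J,q)=(1,0)$ it is the Hájek estimator, which equals all three of FF's ASE estimators. For $(J,q)=(1,1)$ it is their dyadic and sender estimator of the CSE.

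The corresponding population quantities are
$$Q=\sum_ja_j\phi_j\phi_j^\top,\qquad\theta_z=Q^{-1}\sum_{i,j}a_{ij}\phi_j\bar Y_{ij}(z),\qquad\tau^r(x)=\phi(x)^\top(\theta_1-\theta_0).$$
For $(J,q)=(1,0)$ we have $\tau^r(x)=\tau$. Define the cluster scores
$$R_{zk}=\sum_{i,j\in k}a_{ij}W_j^z\phi_j(Y_i-\phi_j^\top\theta_z),\qquad U_k=\phi(x)^\top Q^{-1}(R_{1k}-R_{0k}),$$
and let $\sigma^2=\sum_k\operatorname{var}(U_k)$ and $\mu_k=\mathbb EU_k$. The cluster-robust variance estimator is $\hat\sigma^2=\sum_k\hat U_k^2$, where
$$\hat U_k=\sum_{z=0}^1(2z-1)\,\phi(x)^\top\hat Q_z^{-1}\sum_{i,j\in k}a_{ij}W_j^z\phi_j(Y_i-\phi_j^\top\hat\theta_z).$$

### 4.2 Inference for general weights

We measure the weight of cluster $k$ in three ways:
$$m_k=\sum_{j\in k}a_j,\qquad b_k=\sum_{i\in k}\Big(\sum_ja_{ij}^2\Big)^{1/2},\qquad\nu_k=\Big(\sum_{j\in k}a_j^2\Big)^{1/2}.$$
The triangle inequality gives $\nu_k\le b_k\le m_k$. We write $m,b,\nu,\mu$ for the corresponding vectors in $\mathbb R^K$, and $\log_+=\max(\log,0)$.

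**Theorem 1 (Asymptotic normality and variance estimation).** Suppose Assumptions 1 and 2 hold, $\sigma>0$, and $\lambda_{\min}(Q)\ge\lambda_0$ for a constant $\lambda_0>0$. Suppose also that one of the following holds:

- (a) $\Lambda\max_km_k=o(\sigma)$;
- (b) Assumption 3 holds and
$$\max_kb_k+\|m\|\,\|b\|+\max_k\nu_k\sqrt{\log_+(\|\nu\|/\sigma)}=o(\sigma).$$

Then
$$\frac{\hat\tau(x)-\tau^r(x)}{\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\hat\sigma^2}{\sigma^2+\|\mu\|^2}\xrightarrow{p}1.$$

The proof is in Appendix A. For (b), we group the score by receiver, as in the estimators of Hu et al. (2022) and Li and Wager (2022). Each outcome then multiplies a sum of independent centered variables. This bounds the score at the scale $b_k$, however the outcomes depend on the treatments.

**Remark 1 (Relation to FF).** Let $J=1$, and let $S_{\max}$ and $S_{\min}$ be the extreme dyadic weights. FF's rate condition implies $S_{\max}^2S_{\min}^{-1}K^{1/2}\bar n^4\to0$. Their proof standardizes by $\sigma$ and uses $\sigma^2\ge cKS_{\min}^2$. Since $S_{\max}\ge1/(K\bar n^2)$, these conditions give
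$$\frac{\max_km_k}{\sigma}\lesssim\frac{\bar n^2S_{\max}}{K^{1/2}S_{\min}}\le\frac{S_{\max}^2}{S_{\min}}K^{1/2}\bar n^4\longrightarrow0.$$
Thus part (a) contains their CLT for the ASE. It also contains their CLT for the dyadic and sender CSE estimators, whose proof takes $\tau^r(x)-\tau(x)=o(\sigma)$. The middle term shows that their condition forces $\bar n^4=o(K)$.

### 4.3 The exact condition on cluster size

Write $n=N/K$. Let $d\in[1,n]$, and let $A\ge1$ be a constant.

**Assumption 4 (Regular population).**

- (i) $n/A\le n_k\le An$, $\;S_{ij}\le A/(Nd)$, and $1/(AN)\le S_j\le A/N$.
- (ii) Every interval $I\subset[0,1]$ contains the covariates of at most $A(1+n|I|)$ units of any one cluster. If $|I|\ge A/N$, it contains the covariates of between $N|I|/A$ and $AN|I|$ units in total.

**Assumption 5 (Dispersed senders).** For every receiver $i$ and interval $I$, at most $A(1+d|I|)$ units $j$ have $S_{ij}>0$ and $X_j\in I$.

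Assumption 4(i) holds for outward and inward effects when cluster sizes are comparable and all degrees are of order $d$. Assumption 5 is used only in the negative results. Both assumptions can be met for all integers $K$ and $1\le d<n$.

**Example 2.** Label the units of cluster $k$ by $j=0,\dots,n-1$, and set $X_j=\{j+(k-1)/K\}/n$. Give receiver $i$ the senders $i+\lfloor rn/(d+1)\rfloor \bmod n$ for $r=1,\dots,d$, each with weight $1/(Nd)$. Then Assumptions 4 and 5 hold with $A=2$.

**Theorem 2 (Sharp growth condition).** Suppose Assumptions 3 and 4 hold and $Nh\to\infty$. Let
$$\Delta=\frac{nh}{K(1+dh)}.$$

- (i) If $\Delta\to0$, the conclusions of Theorem 1 hold for all potential outcomes satisfying Assumption 1 and $\liminf Nh\sigma^2>0$.
- (ii) Suppose Assumption 5 holds and $\liminf\Delta>0$. Then there are potential outcomes satisfying Assumption 1 and $\liminf Nh\sigma^2>0$ for which $\mathbb P(\hat\tau(x)=0)\ge p_*$. No centering and scaling then makes $\hat\tau(x)$ asymptotically standard normal.

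The proof is in Appendix A. For the ASE, $h=1$ and the condition is $n=o(Kd)$. The condition $n=o(K)$ of Hansen and Lee (2019) is therefore necessary for bounded $d$, and too strong by a factor $d$ in general. When $d\asymp n$, it suffices that $K\to\infty$, with no restriction on cluster size.

## 5 Optimal estimation of the conditional spillover effect

### 5.1 Connecting the intermediate quantity to the CSE

We replace FF's restrictions on structural coefficients by smoothness of the CSE itself. Fix $s>0$ and take $q=\lceil s\rceil-1$.

**Assumption 6 (Smooth CSE).** On $\mathcal X$, the CSE agrees with a function $f:[0,1]\to\mathbb R$ satisfying $|f^{(q)}(x)-f^{(q)}(x')|\le L|x-x'|^{s-q}$ for all $x,x'$.

A linear CSE is the case $s=2$, $L=0$.

**Proposition 1 (Inference for the CSE).** Under Assumption 6 and $\lambda_{\min}(Q)\ge\lambda_0$, we have $|\tau^r(x)-\tau(x)|\le CLh^s$ for $x\in\mathcal X$. If the conditions of Theorem 1 also hold and $Lh^s=o(\sigma)$, then $\{\hat\tau(x)-\tau(x)\}/\sigma\xrightarrow{d}\mathcal N(0,1)$. Wald intervals based on $\hat\sigma$ then have at least nominal asymptotic coverage.

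The proof is in Appendix A. In the setting of Theorem 2(i), it suffices that $Nh\to\infty$, $Nh^{2s+1}\to0$ and $\Delta\to0$. Since $\Delta\le Nh/K^2$, such bandwidths exist whenever $K\to\infty$, however fast the clusters grow.

### 5.2 Minimax rates

For an estimator $\tilde\tau$ and a point $x\in\mathcal X$, consider the pointwise, uniform and average losses
$$|\tilde\tau(x)-\tau(x)|^2,\qquad\max_{x'\in\mathcal X}|\tilde\tau(x')-\tau(x')|^2,\qquad\frac1N\sum_j|\tilde\tau(X_j)-\tau(X_j)|^2.$$
Let $\mathcal R_x$, $\mathcal R_\infty$ and $\mathcal R_2$ be the corresponding minimax risks. The supremum is over all potential outcomes satisfying Assumptions 1 and 6. The infimum is over all estimators and all realized designs, meaning all distributions on $\{0,1\}^N$. Put
$$\gamma=\frac{2s}{2s+1},\qquad\rho=\min\{K^{-1},(Kd)^{-\gamma}\}.$$

**Theorem 3 (Minimax rates for the CSE).** Fix $s,L>0$, and let $\alpha$ be a Bernoulli design with probabilities in $[p_*,1-p_*]$. The following hold for every population satisfying Assumptions 4 and 5 with $N$ larger than a constant.

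- (i) For every $x\in\mathcal X$,
$$\mathcal R_x\asymp N^{-\gamma}+\rho.$$
- (ii) If $K\ge\log N$, then
$$\mathcal R_\infty\asymp\Big(\frac{\log N}{N}\Big)^{\gamma}+\rho\log\Big(e+\frac K{d^{2s}}\Big).$$
- (iii) We have
$$\min\Big\{N^{-\gamma},\frac1n\Big\}+\frac1{Kd}\;\lesssim\;\mathcal R_2\;\lesssim\;\min\Big\{N^{-\gamma},\frac1d\Big\}+\frac1{Kd}.$$
In particular, $\mathcal R_2\asymp N^{-\gamma}+(Kd)^{-1}$ if $n\le K^{2s}$.

The upper bounds do not need Assumption 5. They are attained by $\beta=\alpha$ and the estimator of Definition 3, with a suitable $h$ and clipped to $[-2,2]$. In (iii), the zero estimator is used instead when $1/d<N^{-\gamma}$.

The proof is in Appendix B. Part (i) has three regimes:

| Regime | Pointwise minimax risk |
|---|---|
| $n\le K^{1/(2s)}$ | $(Kn)^{-2s/(2s+1)}$ |
| $d\le K^{1/(2s)}\le n$ | $K^{-1}$ |
| $K^{1/(2s)}\le d$ | $(Kd)^{-2s/(2s+1)}$ |

In the first regime, the rate is that of regression with $N$ independent observations. In the second, larger clusters bring no improvement. These two regimes parallel those of Cai and Yuan (2011). In the third, the risk falls below $1/K$, and the effective sample size is $Kd$. The gain from $d$ is in absolute error: bounded outcomes also force the mean square of the CSE to be $O(1/d)$, as shown in (9) below.

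Pointwise and average risks can differ polynomially, which does not happen in classical Hölder regression. For $s=1$, $n=K^2$ and $d\asymp K^{1/2}$, they are of order $K^{-1}$ and $K^{-3/2}$. A bounded outcome can align with the treatments of its senders in any one bin, but it cannot do so in all bins at once.

## 6 Conclusion and discussion

FF's regression estimators remain asymptotically normal for much larger clusters than their theory covers. In regular Bernoulli experiments, Theorem 2 gives the exact limit. Fitting the same regression within bins removes the linearity requirement, which answers their question about more flexible specifications. No other design or estimator improves its pointwise rate.

Some cases remain open. Theorems 2 and 3 concern Bernoulli hypothetical designs and evenly spread covariates. For a prescribed design $\beta\ne\alpha$, we give only the sufficient condition of Theorem 1(a). The bounds on $\mathcal R_2$ need not match when both $n\gg K^{2s}$ and $d\ll n$. The optimal bandwidths depend on $s$. FF's receiver estimator of the CSE is a different statistic, and we do not analyze it.

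## Appendix A. Inference for the estimators

Lemmas 1–6 are in Appendix C. For a Bernoulli design, put $\xi_j=(Z_j-p_j)/\{p_j(1-p_j)\}$, so that $\tau_{ij}=\mathbb E_\alpha(Y_i\xi_j)$. Under Assumption 3,
$$W_j^1=1+(1-p_j)\xi_j,\qquad W_j^0=1-p_j\xi_j.\tag{1}$$

**Proof of Theorem 1.**

*Step 1: basic bounds.* Let $\hat Q_{zk}$ and $Q_k$ be the contributions of cluster $k$ to $\hat Q_z$ and $Q$. Put
$$R_z=\sum_kR_{zk},\qquad\zeta=\sum_z\|\hat Q_z-Q\|,\qquad M_k=\sum_{j\in k}a_jW_j,\qquad\epsilon=\Lambda^{1/2}\|m\|.$$
Since $\mathbb E(W_j^zY_i)=\bar Y_{ij}(z)$, we have $\mathbb ER_z=0$. Also $\mathbb E\hat Q_{zk}=Q_k$ and $\|\theta_z\|\le C$, so
$$\|R_{zk}\|+\|\hat Q_{zk}\|\le CM_k,\qquad M_k\le\Lambda m_k,\qquad\mathbb EM_k^2\le2\Lambda m_k^2.$$
Hence $\sum_kM_k^2=O_p(\epsilon^2)$ and $\sigma\le C\epsilon$. By independence of the clusters, $\|R_z\|+\zeta=O_p(\epsilon)$.

In case (a), $\epsilon^2\le\Lambda\max_km_k=o(\sigma)$. Together with $\sigma\le C\epsilon$, this gives $\epsilon\to0$.

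In case (b), take $\Lambda=1/p_*$, and let $r_j=\phi_j^\top\{(1-p_j)\theta_1+p_j\theta_0\}$. For a deterministic vector $u$ of bounded norm, (1) gives
$$u^\top(R_{1k}-R_{0k})=\sum_{i\in k}Y_i\sum_ja_{ij}(u^\top\phi_j)\xi_j-\sum_{j\in k}a_jr_j(u^\top\phi_j)\xi_j-u^\top Q_k(\theta_1-\theta_0).$$
The last term is deterministic. Apply Lemma 1 to the other two, treating the second as one additional row. The variance of the left side is then at most $Cb_k^2$, and
$$\mathbb P\{|U_k-\mu_k|>C_0(b_k+\nu_k\sqrt y)\}\le e^{-y},\qquad y\ge0,\tag{2}$$
for a constant $C_0$. Thus $\sigma\lesssim\|b\|$ and $\|R_1-R_0\|=O_p(\|b\|)$. Since $\|m\|\|b\|=o(\sigma)$, we again obtain $\epsilon\to0$. Independence of the treatments gives $\mathbb E\|\hat Q_{zk}-Q_k\|^2\lesssim\nu_k^2$ and $\zeta=O_p(\|\nu\|)$.

In both cases, therefore, $\zeta=o_p(1)$ and $\zeta\epsilon=o_p(\sigma)$. With probability tending to one, both $\hat Q_z$ are invertible and $\|\hat Q_z^{-1}-Q^{-1}\|\le C\zeta$. Then $\delta_z:=\hat\theta_z-\theta_z=\hat Q_z^{-1}R_z=O_p(\epsilon)$, and
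$$\delta_1-\delta_0=Q^{-1}(R_1-R_0)+O_p(\zeta\epsilon).\tag{3}$$
Write $\bar U_k=U_k-\mu_k$. Since $\sum_k\mu_k=0$, it follows that $\hat\tau(x)-\tau^r(x)=\sum_k\bar U_k+o_p(\sigma)$.

*Step 2: Lindeberg's condition.* In case (a), the condition holds because $\max_k|\bar U_k|\le C\Lambda\max_km_k=o(\sigma)$.

In case (b), fix $\eta>0$ and discard the clusters with $\nu_k=0$, for which $U_k=0$. Eventually $C_0\max_kb_k\le\eta\sigma/2$. Then (2) gives $\mathbb P(|\bar U_k|>t)\le\exp\{-t^2/(4C_0^2\nu_k^2)\}$ for $t\ge\eta\sigma$. With $y_k=\eta^2\sigma^2/(4C_0^2\nu_k^2)$, integration gives
$$\mathbb E\big[\bar U_k^2\mathbf 1\{|\bar U_k|>\eta\sigma\}\big]\le4C_0^2\nu_k^2(1+y_k)e^{-y_k}\le8C_0^2\nu_k^2e^{-y_k/2}.$$
Condition (b) and $\nu_k\le b_k$ imply $\min_ky_k/\{1+\log_+(\|\nu\|/\sigma)\}\to\infty$. The sum over $k$ is therefore $o(\sigma^2)$. The Lindeberg–Feller theorem gives the first conclusion.

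*Step 3: the variance estimator.* Lindeberg's condition also implies $\sum_k\bar U_k^2/\sigma^2\xrightarrow{p}1$ (Raikov's theorem) and $\max_k\operatorname{var}(U_k)=o(\sigma^2)$. The latter gives $\operatorname{var}(\sum_k\mu_k\bar U_k)\le o(\sigma^2)\|\mu\|^2$. Hence
$$\sum_kU_k^2=(\sigma^2+\|\mu\|^2)\{1+o_p(1)\}.$$
It remains to show that the vector $(\hat U_k-U_k)_k$ has norm $o_p(\sigma)$. We have
$$\hat U_k-U_k=\sum_z(2z-1)\phi(x)^\top(\hat Q_z^{-1}-Q^{-1})(R_{zk}-\hat Q_{zk}\delta_z)-\phi(x)^\top Q^{-1}(\hat Q_{1k}\delta_1-\hat Q_{0k}\delta_0).$$
As a vector in $k$, the first term has norm $O_p(\zeta\epsilon)$. In case (a), the second has norm $O_p(\epsilon^2)$. In case (b), write
$$\hat Q_{1k}\delta_1-\hat Q_{0k}\delta_0=Q_k(\delta_1-\delta_0)+\sum_z(2z-1)(\hat Q_{zk}-Q_k)\delta_z.$$
By (3), $\|\delta_1-\delta_0\|=O_p(\|b\|)$, so the norm is $O_p(\|m\|\|b\|+\|\nu\|\|m\|)$. All these bounds are $o_p(\sigma)$. ∎

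**Proof of Theorem 2.** (i) Let $\bar m$ and $v(h)$ be as in Lemma 2, which also gives the eigenvalue condition. Since $\|\nu\|^2\le\max_ja_j\lesssim1/(Nh)=O(\sigma^2)$, the logarithm in Theorem 1(b) is bounded. Because $\sum_km_k=1$, Lemma 2 gives
$$\max_kb_k^2+\|m\|^2\|b\|^2\lesssim\bar m\,v(h).$$
Moreover,
$$Nh\,\bar m\,v(h)=(1+nh)v(h)\le\frac1{Nh}+\frac2K+\Delta.$$
If $nh\ge1$, then $1/K\le2\Delta$ because $d\le n$. Otherwise $1/K<1/(Nh)$. The right side thus tends to zero, and condition (b) holds.

(ii) Since $\Delta\le n^2/N$, we have $n\to\infty$, so we may assume that every $n_k\ge4$. Put $\ell_{ij}=a_{ij}\phi(x)^\top Q^{-1}\phi_j$. The first coordinate of $\phi$ is one, so $\sum_{i,j}\ell_{ij}=1$. Choose a cluster $k$ with $\sum_{i,j\in k}|\ell_{ij}|\ge1/K$. Let $j_1,j_2$ be its two units with the smallest values of $\sum_i|\ell_{ij}|$. They carry at most half of the cluster's total.

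Set all outcomes outside cluster $k$ to zero. For $i\in k$, define the following functions of the treatments:
$$H_i=\sum_{j\ne j_1,j_2}\ell_{ij}\xi_j,\qquad F_i=\frac{\operatorname{sign}H_i-\mathbb E\operatorname{sign}H_i}2,\qquad G=(Z_{j_1}-p_{j_1})Z_{j_2},\qquad Y_i=GF_i.$$
Then $|Y_i|\le1$. The factors $G$ and $F_i$ are centered and depend on disjoint sets of treatments. Hence every $\bar Y_{ij}(z)$ is zero, so $\theta_z=0$ and $U_k=\sum_{i,j\in k}\ell_{ij}\xi_jY_i$. Consequently
$$\mathbb E(U_k\mid Z_{j_1},Z_{j_2})=\frac G2\sum_i\mathbb E|H_i|.$$
By Lemma 3, Assumption 5 and the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E|H_i|\gtrsim(1+dh)^{-1/2}\sum_{i\in k}\sum_{j\ne j_1,j_2}|\ell_{ij}|\ge\frac1{2K\sqrt{1+dh}}.$$
Since $\operatorname{var}(G)\ge c$, we obtain $Nh\sigma^2\gtrsim\Delta$. When $Z_{j_2}=0$, all observed outcomes vanish and $\hat\tau(x)=0$. This event has probability at least $p_*$. ∎

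**Proof of Proposition 1.** Put $\ell_j=a_j\phi(x)^\top Q^{-1}\phi_j$. Grouping senders by covariate value gives $\tau^r(x)=\sum_j\ell_jf(X_j)$. We have $\sum_j|\ell_j|\le C$, and $\sum_j\ell_jP(X_j)=P(x)$ for every polynomial $P$ of degree at most $q$. Take $P$ to be the Taylor polynomial of $f$ at $x$. Its error on the bin is at most $Lh^s$, which proves the bias bound. The remaining claims follow from Theorem 1. ∎

## Appendix B. Minimax rates for the CSE

This appendix proves Theorem 3. Put $h_*=\min\{K^{-1/(2s)},(Kd)^{-1/(2s+1)}\}$ and $\kappa=K/d^{2s}$. The first term attains the minimum exactly when $\kappa\ge1$. Checking the two cases gives
$$h_*^{2s}=\rho,\qquad1\le K(1+dh_*)\rho\le2,\qquad\frac1K\log\Big(1+\frac1{dh_*}\Big)\lesssim\rho\log(e+\kappa).\tag{4}$$

### B.1 Upper bounds

Let $\beta=\alpha$ and $Nh\ge(2q+1)A$. Let $\tilde\tau$ be the clipped estimator, and index the bins by $w=1,\dots,J$.

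*Step 1: reduction to linear statistics.* For bin $w$, let $\zeta_w=\sum_z\|\hat Q_z-Q\|$ and $D_w=T_1-T_0$. For $x\in\mathcal X$ in this bin,
$$|\tilde\tau(x)-\tau(x)|\lesssim h^s+\zeta_w+\|D_w-\mathbb ED_w\|.\tag{5}$$
Indeed, if $\zeta_w\le\lambda_{\min}(Q)/2$, then $\|\hat\theta_1-\hat\theta_0-Q^{-1}D_w\|\lesssim\zeta_w$ because $\|T_z\|\le C$. The bound then follows from $\mathbb ED_w=Q(\theta_1-\theta_0)$, Proposition 1 and $|\tau(x)|\le2$. Otherwise the left side is at most $4\lesssim\zeta_w$.

Each entry of $\hat Q_z-Q$ is a sum of independent centered terms bounded by $Ca_j$, and $\sum_ja_j^2\lesssim1/(Nh)$. Hoeffding's inequality and Lemma 5 give
$$\mathbb E\zeta_w^2\lesssim\frac1{Nh},\qquad\mathbb E\max_w\zeta_w^2\lesssim\frac{\log(1+J)}{Nh}.$$

It suffices to treat one coordinate of $D_w$, which we again call $D_w$. By (1),
$$D_w=\sum_kD_{kw},\qquad D_{kw}=\sum_{i\in k}Y_i\sum_ja_{ij}^wg_j\xi_j,$$
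where $a^w_{ij}$ are the weights of bin $w$ and $g_j\in[0,1]$ is a coordinate of $\phi_j$. We claim that
$$\begin{aligned}
\operatorname{var}(D_w)&\lesssim\frac1{Nh}+\frac1{K(1+dh)},\\
h\sum_w\operatorname{var}(D_w)&\lesssim\frac1{Nh}+\frac1{Kd},\\
\mathbb E\max_w(D_w-\mathbb ED_w)^2&\lesssim\frac{\log(1+J)}{Nh}+\frac1K\log\Big(1+\frac1{dh}\Big),
\end{aligned}\tag{6}$$
where the last line assumes $K\ge\log N$.

The first line follows from Lemmas 1 and 2. Suppose $nh<1$. In each bin, $|D_{kw}|\le Cm_k$ and $\sum_km_k^2\le\max_km_k\lesssim1/(Nh)$. The other two lines then follow from Hoeffding's inequality and Lemma 5. In Steps 2 and 3 we assume $nh\ge1$, so that $m_k\lesssim1/K$ in every bin.

*Step 2: a joint bound for several bins.* Fix a cluster $k$, a set $\mathcal W$ of $r$ bins and a unit vector $u\in\mathbb R^{\mathcal W}$. For $i,j\in k$, put $t_{ij}=\sum_{w\in\mathcal W}u_wa_{ij}^wg_j$. Then
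$$\sum_{w\in\mathcal W}u_wD_{kw}\le\sum_i\Big|\sum_jt_{ij}\xi_j\Big|.$$
Each sender lies in one bin. In the notation of Lemma 1, Lemma 2 therefore gives
$$b(t)^2\le n_k\sum_{i,j}t_{ij}^2\lesssim\frac1{K^2dh},\qquad\nu(t)^2\lesssim\frac1{KNh}.$$
The unit sphere of $\mathbb R^r$ has a $1/2$-net with at most $5^r$ points. The norm of any vector is at most twice its largest inner product with a point of the net. Lemma 1 and a union bound show that, with probability at least $1-e^{-y}$,
$$\sum_{w\in\mathcal W}D_{kw}^2\le\frac CK\Big(\frac1{Kdh}+\frac{r+y}{Nh}\Big).\tag{7}$$
The first term on the right does not grow with $r$. Taking $r=J=1/h$, integrating over $y$ and summing over $k$ proves the second line of (6).

*Step 3: the maximum over bins.* Let $V_w=\sum_kD_{kw}^2$, with ordered values $V_{(1)}\ge\dots\ge V_{(J)}$. Let $\varepsilon_k$ be independent random signs. Symmetrization, followed by Hoeffding's inequality and Lemma 5 conditionally on the treatments, gives
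$$\mathbb E\max_w(D_w-\mathbb ED_w)^2\le4\,\mathbb E\max_w\Big(\sum_k\varepsilon_kD_{kw}\Big)^2\lesssim\mathbb E\max_rV_{(r)}\log(1+r).\tag{8}$$

For fixed $\mathcal W$, let $E_k$ be the least $y\ge0$ for which (7) holds. The $E_k$ are independent and $\mathbb Ee^{E_k/2}\le2$. Thus
$$\mathbb P\Big(\sum_kE_k>2K\log2+2t\Big)\le e^{-t}.$$
Take $t=y+r\log(2J)$, and apply a union bound over all $r$ and the at most $J^r$ sets of size $r$. Note that $\log(2J)\le2K$. With probability at least $1-e^{-y}$, for all $r$,
$$rV_{(r)}\le\max_{|\mathcal W|=r}\sum_{w\in\mathcal W}V_w\lesssim\frac1{Kdh}+\frac{r(1+y)}{Nh}.$$
Also $V_{(r)}\lesssim1/K$, since $|D_{kw}|\lesssim1/K$. On the same event, therefore,
$$V_{(r)}\lesssim\frac1K\min\Big\{1,\frac1{dhr}\Big\}+\frac{1+y}{Nh}.$$
For $a>0$ we have $\min\{1,a/r\}\log(1+r)\le\log(1+a)$, because $\log(1+r)/r$ is decreasing. Substituting into (8) and integrating over $y$ proves the third line of (6).

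*Step 4: bandwidths.* For the three losses, take $h=1/\lfloor1/h'\rfloor\in[h',2h']$, with $h'$ equal to
$$\max\{N^{-1/(2s+1)},h_*\},\qquad\max\{(\log N/N)^{1/(2s+1)},h_*\},\qquad N^{-1/(2s+1)},$$
respectively. Equations (4)–(6) give the upper bounds in (i) and (ii). Each bin contains at most $ANh$ units, so they also give $\mathcal R_2\lesssim N^{-\gamma}+1/(Kd)$.

Finally, Bessel's inequality gives $\sum_jp_j(1-p_j)\tau_{ij}^2\le\mathbb E_\alpha Y_i^2\le1$. By Jensen's inequality and Assumption 4(i), the zero estimator has average loss
$$\frac1N\sum_j\tau(X_j)^2\le A\sum_{i,j}S_{ij}\tau_{ij}^2\lesssim\frac1d.\tag{9}$$
This completes the upper bounds. ∎

### B.2 Lower bounds

Fix any realized design. For each candidate function $f$, we construct a prior supported on potential outcomes that satisfy Assumption 1 and have $\tau_{ij}=f(X_j)$ whenever $S_{ij}>0$. The CSE then equals $f$ on $\mathcal X$. Let $P_f$ be the resulting law of the data, and let $P_0$ correspond to $f=0$. The worst-case risk is at least the average risk under each prior, so Lemma 6 applies to these laws. We bound the Kullback–Leibler (KL) divergences conditionally on each treatment vector, so the bounds hold for every design.

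Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. A *bump of width $h$* is a translate of $\psi(\cdot/h)$. Let $f$ be $\delta$ times a sum of disjoint bumps of width $h$. Then
$$|f^{(q)}(x)-f^{(q)}(x')|\le C\delta h^{-q}\min\{1,|x-x'|/h\}.$$
Assumption 6 therefore holds if $\delta\le c_0h^s$, for a constant $c_0>0$. If $h\ge2A/N$, a bump inside $[0,1]$ equals one at the covariates of at least $Nh/(2A)$ units. Below, $a>0$ is a sufficiently small constant.

*Construction 1: noise shared by a cluster.* By Lemma 3, there is a function $F_k(\mathbf z_k)$ such that
$$\mathbb E_\alpha(F_k\xi_j)=f(X_j)\ \text{ for } j\in k,\qquad\sup|F_k|\le\epsilon_k:=C_1\Big\{\sum_{j\in k}f(X_j)^2\Big\}^{1/2}.$$
Suppose that every $\epsilon_k\le1/2$. Draw independent $\eta_k$ with the densities $\pi_{\epsilon_k}$ of Lemma 4, and set $Y_i=F_k+\eta_k$ for all $i\in k$. These outcomes lie in $[-1,1]$ and have the required effects. Lemma 4 gives
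$$\mathrm{KL}(P_f\|P_0)\lesssim\sum_jf(X_j)^2.\tag{10}$$

- *Pointwise loss.* Let $h=N^{-1/(2s+1)}$ and $\delta=ah^s$. Compare zero with $\delta$ times the bump centered at $x$. Both (10) and each $\epsilon_k^2$ are at most $C\delta^2Nh=Ca^2$. Hence $\mathcal R_x\gtrsim N^{-\gamma}$.

- *Uniform loss.* Let $h=(\log N/N)^{1/(2s+1)}$ and $\delta=ah^s$. Take $M=\lfloor1/h\rfloor$ disjoint bumps, and let each candidate be $\delta$ times one of them. Since $K\ge\log N$, we have $\epsilon_k^2\lesssim\delta^2(1+nh)\le2a^2$. The divergence (10) is at most $Ca^2\log N\le(\log M)/4$. Hence $\mathcal R_\infty\gtrsim(\log N/N)^\gamma$.

- *Average loss.* Let $h=N^{-1/(2s+1)}$, $M=\lfloor1/h\rfloor$ and $\delta^2=a^2\min\{N^{-\gamma},1/n\}$. Then $\epsilon_k^2\lesssim a^2$. The Varshamov–Gilbert bound gives at least $2^{M/8}$ subsets of $M$ disjoint bumps, any two of which differ in at least $M/8$ bumps. The corresponding sums, multiplied by $\delta$, have pairwise average squared distance at least $c\delta^2$. The divergence (10) is at most $CN\delta^2\lesssim a^2M$. Hence $\mathcal R_2\gtrsim\min\{N^{-\gamma},1/n\}$.

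If $n\le2A^2$, then $K\asymp N$. The remaining terms in Theorem 3 are then $O(\log N/N)$, and these three bounds dominate them. From now on, assume $n>2A^2$.

*Construction 2: noise carried by interactions.* Let $\psi_1,\dots,\psi_M$ be disjoint bumps inside an interval of length at most $c_1=1/(4A^2)$. This interval contains the covariates of at most $A+n/(4A)<n_k$ units of cluster $k$. Choose a unit $j_k\in k$ whose covariate lies outside it.

Let $B_{iw}=\{j:S_{ij}>0,\ \psi_w(X_j)>0\}$. Lemma 3 gives a function $F_{iw}$ of the treatments in $B_{iw}$ such that
$$\mathbb E_\alpha F_{iw}=0,\qquad\mathbb E_\alpha(F_{iw}\xi_j)=\psi_w(X_j)\ \text{ for } j\in B_{iw},\qquad\sup|F_{iw}|\le C_1|B_{iw}|^{1/2}.$$
Let $\Gamma>0$ be an upper bound for $\max_i\sum_w\sup|F_{iw}|$, and suppose that $\epsilon:=\Gamma\delta/p_*\le1/2$. Consider $f=\delta\sum_w\omega_w\psi_w$, where $\omega\in\{0,1\}^M$ has at most one nonzero entry. Draw independent $\eta_{kw}$ with densities $\pi_{\epsilon\omega_w}$, and set
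$$Y_i(\mathbf z_k)=\sum_wF_{iw}(\mathbf z_k)\big\{\delta\omega_w+\Gamma^{-1}(z_{j_k}-p_{j_k})\eta_{kw}\big\},\qquad i\in k.$$

Since $|\eta_{kw}|\le1-\epsilon\omega_w$, each term in braces is at most $1/\Gamma$ in absolute value. Thus $|Y_i|\le1$. The noise multiplies $F_{iw}\cdot(z_{j_k}-p_{j_k})$, a product of two centered functions of disjoint sets of treatments. Such a product is orthogonal to every $\xi_j$. Hence $\tau_{ij}=f(X_j)$ whenever $S_{ij}>0$, for every realization of the noise.

Given the treatments, the outcomes are a function of the variables
$$\eta_{kw}+\frac{\Gamma\delta\,\omega_w}{z_{j_k}-p_{j_k}},$$
and this function does not depend on $\omega$. The shifts are at most $\epsilon\omega_w$ in absolute value. Lemma 4 and the data-processing inequality give
$$\mathrm{KL}(P_f\|P_0)\lesssim K\Gamma^2\delta^2.\tag{11}$$
In each case below $\Gamma\delta\lesssim a$, so the requirement $\epsilon\le1/2$ is met.

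- *Pointwise loss.* Use one bump of width $c_1h_*$ centered at $x$, and let $\delta=ah_*^s$. By Assumption 5, we may take $\Gamma=C(1+dh_*)^{1/2}$. By (4), the divergence (11) is at most $Ca^2$. Hence $\mathcal R_x\gtrsim\rho$.

- *Average loss.* Use one bump of width $c_1$ centered at $1/2$, with $\Gamma=C\sqrt d$ and $\delta=a(Kd)^{-1/2}$. The divergence is at most $Ca^2$, and the average of $f(X_j)^2$ is at least $c\delta^2$. Hence $\mathcal R_2\gtrsim1/(Kd)$.

- *Uniform loss.* If $\kappa\le16^{4s}$, the required bound follows from $\mathcal R_\infty\ge\mathcal R_x$. Otherwise $\rho=1/K$, and we must show that $\mathcal R_\infty\gtrsim(\log\kappa)/K$. Put
$$M=\lfloor\kappa^{1/(4s)}\rfloor\ge16,\qquad h=\frac{c_1}{dM},\qquad\delta^2=\frac{a^2\log\kappa}K.$$
Place $M$ adjacent bumps of width $h$ in $[0,c_1/d]$. Assumption 6 holds because
$$h^{2s}\ge\frac{c_1^{2s}\sqrt\kappa}K\ge\frac{c_1^{2s}\log\kappa}K.$$
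If $h<2A/N$, this inequality gives $(\log\kappa)/K\lesssim N^{-\gamma}$, and Construction 1 suffices. Otherwise the $M$ single-bump candidates are at uniform distance at least $\delta$ on $\mathcal X$. Assumption 5 gives $\sum_w|B_{iw}|^{1/2}\le\sum_w|B_{iw}|\le2A$, so we may take $\Gamma=2AC_1$. The divergence (11) is at most $Ca^2\log\kappa\le(\log M)/4$, and Lemma 6 gives the bound.

For each loss, the larger of the bounds from the two constructions is at least half their sum. This proves Theorem 3. ∎

## Appendix C. Preliminary materials and intermediate proofs

**Lemma 1 (Envelope for a cluster score).** Suppose Assumption 3 holds. For a finite deterministic array $t=(t_{ij})$ whose columns are indexed by units, put
$$H=\sum_i\Big|\sum_jt_{ij}\xi_j\Big|,\qquad b(t)=\sum_i\Big(\sum_jt_{ij}^2\Big)^{1/2},\qquad\nu(t)^2=\sum_j\Big(\sum_i|t_{ij}|\Big)^2.$$
Then $\mathbb P\{H>Cb(t)+C\nu(t)\sqrt y\}\le e^{-y}$ for $y\ge0$, and $\mathbb EH^2\le Cb(t)^2$.

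*Proof.* The $\xi_j$ are independent, centered and bounded, so $\mathbb EH\le Cb(t)$. Changing $Z_j$ changes $H$ by at most $C\sum_i|t_{ij}|$. The bounded differences inequality (McDiarmid, 1989) gives the tail bound. The moment bound follows because $\nu(t)\le b(t)$. ∎

**Lemma 2 (Weights in a regular population).** Suppose Assumption 4 holds and $Nh\ge(2q+1)A$. Put
$$\bar m=\frac1K+\frac1{Nh},\qquad v(h)=\frac1{Nh}+\frac1{K(1+dh)}.$$
Then, in every bin,
$$a_{ij}\lesssim\frac1{Ndh},\qquad a_j\lesssim\frac1{Nh},\qquad m_k\lesssim\bar m,\qquad b_k^2\lesssim m_kv(h),\qquad\lambda_{\min}(Q)\ge c.$$

*Proof.* The total weight of a bin is of order $h$, which gives the first three bounds. We have $b_k^2\le m_k^2\lesssim m_k\bar m$. By the Cauchy–Schwarz inequality, we also have $b_k^2\le n_k\sum_{i,j\in k}a_{ij}^2\lesssim m_k/(Kdh)$. The smaller of these two bounds is $O(m_kv(h))$.

For the last claim, cut the bin into $2q+1$ equal intervals and keep the $q+1$ odd-numbered ones. Each has $a_j$-mass at least $c$. Let $P=u^\top\phi$ with $\|u\|=1$, and choose a minimizer of $|P|$ in the closure of each kept interval. These points are at least $h/(2q+1)$ apart. By Lagrange interpolation, $|P|\ge c$ at one of them, and hence throughout its interval. Thus $u^\top Qu\ge c$. ∎

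**Lemma 3 (Bounded outcomes with prescribed effects).** Let $\alpha$ be Bernoulli with probabilities in $[p_*,1-p_*]$, and let $B$ be a set of units. For $u\in\mathbb R^B$, we have $\mathbb E_\alpha|\sum_ju_j\xi_j|\ge c\|u\|$. For every $g\in\mathbb R^B$, there is $F:\{0,1\}^B\to\mathbb R$ with
$$\mathbb E_\alpha F=0,\qquad\mathbb E_\alpha(F\xi_j)=g_j\ \text{ for } j\in B,\qquad\sup|F|\le C_1\|g\|,$$
where $C_1$ depends only on $p_*$.

*Proof.* These are the classical Khintchine inequality and its dual form. For $H=\sum_ju_j\xi_j$, we have $\mathbb E_\alpha H^2\ge4\|u\|^2$ and $\mathbb E_\alpha H^4\le C\|u\|^4$. Hölder's inequality $\mathbb EH^2\le(\mathbb E|H|)^{2/3}(\mathbb EH^4)^{1/3}$ proves the first claim.

The functional $H\mapsto u^\top g$ therefore has norm at most $\|g\|/c$ on the span of the $\xi_j$ in $L^1(\mathbb P_\alpha)$. By the Hahn–Banach theorem, it is represented by a function on $\{0,1\}^B$ bounded by $\|g\|/c$. Subtracting its mean gives $F$. ∎

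**Lemma 4 (Bounded noise).** For $0\le\epsilon\le1/2$, define the density
$$\pi_\epsilon(u)=\tfrac{15}{16}(1-\epsilon)^{-5}\{(1-\epsilon)^2-u^2\}_+^2.$$
If $|t|\le\epsilon$, then $\mathrm{KL}\{\pi_\epsilon(\cdot-t)\|\pi_0\}\le C\epsilon^2$.

*Proof.* Write $\pi=\pi_\epsilon(\cdot-t)$. On its support, $0\le1-\epsilon+t-u\le1-u$ and $0\le1-\epsilon-t+u\le1+u$. Hence $\pi\le32\pi_0$. The function $\sqrt{\pi_\epsilon(u-t)}$ is Lipschitz in $(\epsilon,t)$, uniformly in $u\in[-1,1]$, so $|\sqrt\pi-\sqrt{\pi_0}|\le C\epsilon$. Therefore
$$\mathrm{KL}(\pi\|\pi_0)\le\int_{-1}^1\frac{(\pi-\pi_0)^2}{\pi_0}\le(1+\sqrt{32})^2\int_{-1}^1(\sqrt\pi-\sqrt{\pi_0})^2\le C\epsilon^2.\qquad∎$$

The next bound is standard; see, for example, van Handel (2017).

**Lemma 5 (Maximum with unequal variances).** Suppose $\mathbb P(|G_r|>t)\le2e^{-t^2/(2V_r)}$ for $t>0$ and $r=1,\dots,J$. Then $\mathbb E\max_rG_r^2\le C\max_rV_r\log(1+r)$.

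*Proof.* Let $V=\max_rV_r\log(1+r)$. For $y\ge4$,
$$\mathbb P\big(\max_rG_r^2>yV\big)\le2\sum_{r\ge1}(1+r)^{-y/2}\le C2^{-y/2}.$$
Integrating over $y$ gives the result. ∎

**Lemma 6 (Le Cam and Fano bounds; see Tsybakov, 2009, Chapter 2).** Let $f_1,\dots,f_M$ be at pairwise distance at least $\delta$ in a pseudometric, with data laws $P_1,\dots,P_M$. Suppose that one of the following holds:

- (a) $M=2$ and $\mathrm{KL}(P_1\|P_2)\le1/2$;
- (b) $M\ge16$ and $\max_w\mathrm{KL}(P_w\|P_0)\le(\log M)/4$ for some law $P_0$.

Then every estimator $\tilde f$ satisfies $\max_w\mathbb E_{P_w}\operatorname{dist}(\tilde f,f_w)^2\ge\delta^2/16$.
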